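# Distributions That Are Determined by Their M-Functionals of Multivariate Location

Claude

*Autonomous unpublished manuscript*

We study a location M-functional as a function of the scatter matrix by which the observations are standardized. At a symmetric distribution this function is constant. We show that without symmetry, in dimension $p\ge2$, it often determines the distribution completely. For the smoothed Huber loss we prove this for two classes of asymmetric distributions. The first consists of those that have an exponential moment and do not lie on a line. The second consists of those that have a density locally bounded away from zero on an open convex set of probability 1, and that have finite variance or are not angularly symmetric. For Huber's loss we prove it for the second class under an additional analyticity condition. In these cases the influence functions of location span all square integrable functions with mean zero. The result fails for Huber's loss in dimension one, and for the spatial median.

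*AMS subject classifications.* 62F35, 62H05, 62H12.

*Key words and phrases.* Multivariate location, auxiliary scatter, characterization of distributions, symmetry, influence function.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent random vectors in $\mathbb R^p$ with a common distribution $P$, and that the center of $P$ is estimated by minimizing

$$\sum_{i=1}^n\rho\Big(\sqrt{(X_i-t)^TC^{-1}(X_i-t)}\Big)\tag{1.1}$$

over $t$. Here $\rho$ is a loss function such as that of Huber (1964), and $C$ is a positive definite matrix. Write $t(P,C)$ for the population value of this estimator.

Lopuhaä (1992) substituted an affine equivariant covariance estimator for $C$. He showed that its breakdown point passes to the location estimator, and that at a symmetric distribution its rate of convergence has no effect on the limit law. The second result rests on the fact that a point of symmetry solves the estimating equation for every $C$.

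Without symmetry the auxiliary scale does matter [Carroll (1979)], and differences between location functionals have been used to measure skewness [Doksum (1975), Kankainen, Taskinen and Oja (2007)]. We ask how much of $P$ can be read from the function

$$C\mapsto t(P,C).\tag{1.2}$$

All distributions that are symmetric about a given point have the same function (1.2), so one would expect it to record only the center and the skewness of $P$. In dimension one, Huber's functional does leave a whole function undetermined.

In dimension $p\ge2$ the answer is different. For large classes of distributions, either $P$ is symmetric or *no other distribution has the same function* (1.2). For $\rho(y)=\sqrt{1+y^2}-1$ this holds whenever $P$ has an exponential moment and does not lie on a line, so in particular for every sample that is not collinear. It also holds for densities that are locally bounded away from zero on an open convex set of probability 1, if they have finite variance or are not angularly symmetric. For this loss the values of (1.2) near any one matrix suffice. For Huber's loss we require in addition that the density be positive and suitably analytic. This covers, for instance, skew normal densities and finite mixtures of normal densities. No condition is placed on the competing distribution. The precise statement is Theorem 4.1.

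The closest results known to us are of two kinds. Zuo and Serfling (2000) and Rousseeuw and Struyf (2004) characterize angular symmetry by means of halfspaces through a center. Such results identify a symmetry and not the distribution. On the other hand, a distribution is determined by its spatial distribution function [Koltchinskii (1997)] and by its lift zonoid [Koshevoy and Mosler (1998)], although not always by its halfspace depth [Nagy (2021)]. These objects describe $P$ throughout the space. In particular, Koltchinskii's theorem uses the value of an estimating function at every $t$, whereas (1.2) reveals only where the estimating function is zero.

Section 2 contains the definitions and treats the symmetric case. Section 3 gives a criterion under which a distribution in the plane is determined by (1.2). In Section 4 we verify the criterion and prove the main theorem. Consequences for influence functions and for rates of convergence are drawn in Section 5.

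## 2. Definition

Let $\psi=\rho'$, $u(y)=\psi(y)/y$, $\varphi(s)=u(\sqrt s)$, and $\Psi(z)=u(\|z\|)z$ for vectors $z$. We work with $M=C^{-1}$, which runs through the cone $\mathrm{PDS}(p)$ of positive definite symmetric matrices. Throughout, $X$ has distribution $P$ and $\nu$ is a finite signed measure. The estimating function is

$$G_\nu(t,M)=\int\varphi(y^TMy)\,y\,d\nu(x),\qquad y=x-t.\tag{2.1}$$

We call $\mu$ a point of symmetry of $\nu$ if $\nu$ is invariant under $x\mapsto2\mu-x$. The first theorem is the converse of property (3.8) in Lopuhaä (1992). It applies to every loss admitted there.

**THEOREM 2.1.** *Let $\psi$ be odd, bounded and not identically zero, and let $u$ be continuous. The following statements are equivalent.*

(i) *$\mu$ is a point of symmetry of $\nu$.*

(ii) *$G_\nu(\mu,M)=0$ for all $M\in\mathrm{PDS}(p)$.*

(iii) *$\int\psi(a^T(x-\mu))\,d\nu(x)=0$ for all $a\in\mathbb R^p$.*

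PROOF. Take $\mu=0$. Clearly (i) implies (ii). If (ii) holds, then $\int\Psi(Bx)\,d\nu=0$ for all nonsingular $B$, and hence for all $B$ by bounded convergence. Matrices with a single nonzero row give (iii).

Assume (iii), and let $\nu_a$ be the image of $\nu$ under $x\mapsto a^Tx$. Restrict $\nu_a-\nu_{-a}$ to $(0,\infty)$, and let $\chi$ be its image under the logarithm. With $f(v)=\psi(e^v)$ we have $\int f(v+w)\,d\chi(w)=0$ for all $v$. If $\chi\ne0$, smoothing with a normal density gives a nonzero $k\in L^1$ with $f*k=0$. By Wiener's theorem, the distributional Fourier transform $\hat f$ then vanishes on the open set $\{\hat k\neq0\}$ [Rudin (1991), Theorem 9.3].

Now $f$ is bounded, and $f(v)=O(e^v)$ as $v\to-\infty$. Hence $F(\zeta)=\int f(v)e^{-i\zeta v}dv$ is holomorphic for $-1<\operatorname{Im}\zeta<0$, is $O(1/|\operatorname{Im}\zeta|)$ near the real axis, and has boundary value $\hat f$. Such a function is zero if its boundary value vanishes on an interval [Hörmander (1990), Theorem 3.1.15]. This would give $\psi\equiv0$. Therefore $\chi=0$, so that $\nu_a=\nu_{-a}$ for all $a$, and (i) follows by Fourier transformation. □

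In the rest of the paper we use Huber's function and its smoothed version,

$$\psi_{\mathrm H}(y)=\max\{-1,\min(y,1)\},\qquad \psi_{\mathrm S}(y)=\frac{y}{\sqrt{1+y^2}}.$$

A tuning constant can be absorbed in $C$. The function $\psi_{\mathrm S}$ corresponds to the limiting case $y_0=\infty$ of condition (R) in Lopuhaä (1992). For $\psi_{\mathrm H}$ we need a condition on $P$.

(A) $P$ has a positive density $f$ which, for some $\delta>0$, extends holomorphically to $\{x+ix':\|x'\|<\delta(1+\|x\|)\}$ and is $O((1+\|x\|)^{-p-\delta})$ there.

Normal, skew normal and Student densities satisfy (A), and so do their finite mixtures. The condition is preserved by nonsingular affine maps and by taking marginals. **From now on, either $\psi=\psi_{\mathrm S}$, or $\psi=\psi_{\mathrm H}$ and $P$ satisfies (A).**

**DEFINITION 2.1.** For a matrix $B$ with $p$ columns, let $m(B)$ be the minimizer of

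$$m\mapsto\int\{\rho(\|Bx-m\|)-\rho(\|Bx\|)\}\,dP(x).\tag{2.2}$$

For nonsingular $B$ and $M=C^{-1}=B^TB$, put $t(P,C)=\tau(M)=B^{-1}m(B)$. We call $\nu$ *compatible with $P$* if

$$G_\nu(\tau(M),M)=0\quad\text{for all }M\in\mathrm{PDS}(p).\tag{2.3}$$

By convexity, a probability measure $Q$ is compatible with $P$ exactly when $t(P,C)$ minimizes the criterion of $Q$ for every $C$. We will repeatedly use the fact that if finite convex functions converge pointwise to a function with a unique minimizer, then their minimizers converge to it.

**LEMMA 2.1.** (i) *The vector $m(B)$ is unique and is continuous in $B$, also at singular $B$.*

(ii) *If $\nu$ is compatible with $P$, then the same holds for their images under any linear map onto $\mathbb R^q$.*

(iii) *$G_P$ and $\tau$ are real analytic. If $\psi=\psi_{\mathrm S}$, then so is every $G_\nu$.*

PROOF. (i) The function (2.2) is convex and tends to infinity. For $\psi_{\mathrm S}$ it is strictly convex. For $\psi_{\mathrm H}$, the equation $\int\Psi(Bx-m)\,dP=0$ places any minimizer $m$ in the range of $B$. Then $P(\|BX-m\|<1/2)>0$, so (2.2) is strictly convex near $m$. The integrand in (2.2) is bounded by $\|m\|$. Thus (2.2) is continuous in $B$, and so is its minimizer.

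(ii) By (i) and bounded convergence, the identity $\int\Psi(Bx-m(B))\,d\nu=0$ extends to all square $B$. Apply it to matrices whose last $p-q$ rows are zero.

(iii) For $(t,M)$ in a small complex neighbourhood of a real point, $\operatorname{Re}(1+y^TMy)\ge c(1+\|x\|^2)$ with $c>0$. For $\psi_{\mathrm S}$, the integrand in (2.1) is therefore holomorphic and uniformly bounded there. Under (A), for any bounded measurable $h$,

$$\int h(B(x-t))\,dP(x)=|\det B|^{-1}\int h(z)f(t+B^{-1}z)\,dz\tag{2.4}$$

is analytic in $t$ and nonsingular $B$, which covers $\psi_{\mathrm H}$. In both cases $\int\Psi'(Bx-m)\,dP$ is positive definite, so the implicit function theorem applies to $\tau$. □

By Theorem 2.1 and Lemma 2.1, the function (1.2) is constant on a nonempty open set only if $P$ has a point of symmetry.

## 3. A criterion in the plane

We begin by identifying the information that is missing in dimension one. For $p=1$, let $b(s)=t(P,s^2)$, $s>0$, and put

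$$U_\nu(s)=\int u\Big(\frac{x-b(s)}s\Big)d\nu(x),\qquad V_\nu(s)=\int\psi'\Big(\frac{x-b(s)}s\Big)d\nu(x).$$

Call $s$ *exceptional* if $\psi=\psi_{\mathrm H}$ and $\nu$ has an atom at $b(s)+s$ or at $b(s)-s$.

**LEMMA 3.1.** *Let $p=1$ and let $\nu$ be compatible with $P$. If*

$$V_\nu(s)U_P(s)=U_\nu(s)V_P(s)\tag{3.1}$$

*for all $s$ that are not exceptional, then $\nu=\nu(\mathbb R)P$.*

PROOF. After subtracting a multiple of $P$, we may assume that $\nu(\mathbb R)=0$. By Lemma 2.1(i), $b(s)/s\to0$ as $s\to\infty$. Hence the continuous function $\lambda=U_\nu/U_P$ tends to $0$ as $s\to\infty$.

First let $\psi=\psi_{\mathrm S}$, and write $z=(x-b(s))/s$. We have $u'(z)=-z\psi'(z)$ and $zu'(z)=\psi'(z)-u(z)$. Differentiating $\int\psi(z)\,d\nu=0$ with respect to $s$ gives $\int u'(z)\,d\nu=b'V_\nu$, and therefore

$$sU_\nu'=U_\nu-(1+b'^2)V_\nu.$$

The same equation holds for $P$. By (3.1), $\lambda'=0$, so that $U_\nu\equiv0$. Now consider

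$$h(b,s)=\int\Big\{\sqrt{s^2+(x-b)^2}-|x|\Big\}d\nu(x).$$

This function is analytic for $s>0$ and satisfies the elliptic equation $h_{bb}+h_{ss}=h_s/s$. On the analytic curve $b=b(s)$ we have $h_b=-\int\psi(z)\,d\nu=0$ and $h_s=U_\nu=0$. By the uniqueness part of the Cauchy–Kowalevski theorem, $h$ is constant. Thus $h_{bb}=s^{-1}\int\psi'((x-b)/s)\,d\nu$ vanishes for all $b$ and $s$. Letting $s\downarrow0$ gives $\nu=0$.

Next let $\psi=\psi_{\mathrm H}$. Put $S_\nu(y)=\int\operatorname{sign}(y-x)\,d\nu(x)$ and $y_\pm(s)=b(s)\pm s$. The identities

$$\int\psi(z)\,d\nu=-\frac1{2s}\int_{y_-}^{y_+}S_\nu(y)\,dy,\qquad
U_\nu=\frac s2\int_{|y-b|>s}\frac{\operatorname{sign}(y-b)\,S_\nu(y)}{(y-b)^2}\,dy\tag{3.2}$$

hold for point masses, and hence in general by Fubini's theorem. Since $S_P$ is strictly increasing, the first identity gives $S_P(y_-)<0<S_P(y_+)$. On differentiation it also gives

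$$S_\nu(y_+)\,y_+'=S_\nu(y_-)\,y_-'\tag{3.3}$$

at each $s$ that is not exceptional. Apply (3.3) to $P$. As $y_+'-y_-'=2$, we find $y_-'<0<y_+'$. So $y_+$ and $y_-$ move strictly monotonically from the median of $P$ to $+\infty$ and $-\infty$, and only countably many $s$ are exceptional.

At any other $s$, equation (3.3) shows that $S_\nu/S_P$ has the same value at $y_+$ and at $y_-$. Since $2V_\nu=S_\nu(y_+)-S_\nu(y_-)$, this value is $V_\nu/V_P$, which equals $\lambda(s)$ by (3.1). The second identity in (3.2) now expresses $\lambda(s)$ as an average, with positive weights, of the values $\lambda(s')$ for $s'>s$. If $\lambda$ were not identically zero, $|\lambda|$ would attain a positive maximum over some half-line $[s_0,\infty)$. The averaging property would fail at the largest maximizer. Hence $S_\nu=0$ outside a countable set, and $\nu=0$. □

It remains to obtain (3.1), and this is where the second dimension enters. Let $p=2$. With $y=x-\tau(M)$, and with $\varphi$ and $\varphi'$ evaluated at $y^TMy$, define

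$$\Gamma_\nu=\int\{\varphi M^{-1}+2\varphi'\,yy^T\}\,d\nu,\qquad T_\nu^{ijk}=\int\varphi'\,y_iy_jy_k\,d\nu.$$

The differential of the $k$th component of $G_\nu$ at $(\tau(M),M)$ is then

$$-(\Gamma_\nu M\,dt)_k+\sum_{i,j}T_\nu^{ijk}\,dM_{ij}.\tag{3.4}$$

What we will use is that $T_\nu$ is symmetric in all three indices. Note also that for $M=B^TB$,

$$B\Gamma_\nu B^T=\int\Psi'(Bx-m(B))\,d\nu.\tag{3.5}$$

Write $\Gamma$ and $T$ for $\Gamma_P$ and $T_P$, so that $\Gamma$ is positive definite. Let $N$ be the symmetric matrix of the quadratic form $\xi\mapsto\det(\sum_kT^{ijk}\xi_k)_{i,j}$, that is,

$$\begin{aligned}N_{11}&=T^{111}T^{122}-(T^{112})^2,\\ 2N_{12}&=T^{111}T^{222}-T^{112}T^{122},\\ N_{22}&=T^{112}T^{222}-(T^{122})^2,\end{aligned}$$

and put

$$\kappa(M)=\operatorname{tr}(N\Gamma^{-1}).\tag{3.6}$$

The function $\kappa$ is analytic. A change of coordinates $x\mapsto Ax$ multiplies it by $(\det A)^2$.

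**LEMMA 3.2.** *Let $p=2$ and suppose that $\kappa\not\equiv0$. Then every $\nu$ that is compatible with $P$ equals $\nu(\mathbb R^2)P$.*

PROOF. By analyticity, $\kappa(M)\ne0$ for almost every $M$. Moreover, $G_\nu$ is differentiable at $(\tau(M),M)$ for almost every $M$. For $\psi_{\mathrm S}$ this is clear. For $\psi_{\mathrm H}$ it suffices, by dominated convergence, that $|\nu|$ gives no mass to the ellipse $y^TMy=1$. For fixed $x$, the analytic function $M\mapsto y^TMy=\|Bx-m(B)\|^2$ tends to $0$ with $M$, so it equals 1 only on a null set. The claim follows from Fubini's theorem.

Take an $M$ with both properties. Differentiate (2.3) for $\nu$ and for $P$, and eliminate $d\tau$ by means of (3.4). This gives

$$T_\nu^{ijk}=\sum_l(\Gamma_\nu\Gamma^{-1})_{kl}\,T^{ijl}.$$

Choose coordinates in which $\Gamma=I$ and $\Gamma_\nu=\operatorname{diag}(\lambda_1,\lambda_2)$. The symmetry of $T_\nu$ then yields

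$$(\lambda_1-\lambda_2)T^{112}=(\lambda_1-\lambda_2)T^{122}=0.$$

If $\lambda_1\ne\lambda_2$, then $\kappa=N_{11}+N_{22}=0$, which was excluded. So $\Gamma_\nu$ is a multiple of $\Gamma$ for almost every $M$.

Fix a unit vector $\theta$. By Lemma 2.1(ii), the images of $\nu$ and $P$ under $x\mapsto\theta^Tx$ are compatible. Take an $s$ that is not exceptional for these images. Let $B$ tend to the matrix with rows $\theta^T/s$ and $0$, through matrices for which $\Gamma_\nu$ is a multiple of $\Gamma$. By Lemma 2.1(i) and bounded convergence, (3.5) tends to $\operatorname{diag}(V_\nu(s),U_\nu(s))$, computed for the image of $\nu$, and likewise for $P$. Hence (3.1) holds. By Lemma 3.1, every one-dimensional projection of $\nu-\nu(\mathbb R^2)P$ is zero. □

The algebraic step in this proof is a simple instance of the relation between the center of a form and its decomposition as a direct sum [Harrison (1975)].

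## 4. Characterization

We now study the planar distributions for which $\kappa\equiv0$. We do so by letting $M$ tend to zero, to a matrix of rank one, and to infinity. Two conditions will be used.

(E) $Ee^{\delta\|X\|}<\infty$ for some $\delta>0$, and $P$ is not concentrated on a line.

(D) There is an open convex set $\Omega$ with $P(\Omega)=1$, and $P$ has a density that is bounded away from zero on each compact subset of $\Omega$.

Condition (A) implies (D), and (D) is preserved by surjective linear maps. Under (D), every $a^TX$ has a unique median. The function $a\mapsto\operatorname{med}(a^TX)$ is then linear exactly when $P$ is angularly symmetric [Zuo and Serfling (2000), Rousseeuw and Struyf (2004)].

**LEMMA 4.1.** *Let $p=2$ and $\psi=\psi_{\mathrm S}$, and let $P$ satisfy* (E). *If $\kappa\equiv0$, then $P$ has a point of symmetry.*

PROOF. Take $EX=0$ and suppose that $P$ is not symmetric. By (E), some moment $\mu_{jl}=EX_1^jX_2^l$ of odd order $j+l$ is nonzero. Let $r=2i+1\ge3$ be the least such order. Write $\alpha,\beta,\gamma$ for $M_{11},M_{12},M_{22}$.

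All derivatives of $G_P$ extend continuously to $M=0$. As $M\to0$, we have $\tau(M)\to0$ and $\Gamma M\to I$. By implicit differentiation, $\tau$, $T$, $\Gamma^{-1}=M(\Gamma M)^{-1}$ and $\kappa$ have Taylor series in $\alpha,\beta,\gamma$, obtained by solving $G_P=0$ formally. Their coefficients are polynomials in the moments.

Give $\mu_{jl}$ the bidegree $(j,l)$, and call $j$ its first degree. Rescaling the two coordinates shows that every coefficient is bihomogeneous. Hence the terms of $\kappa$ of any given bidegree add up to zero. Each term of $\tau$ or $T$ has odd total degree, and so contains a moment of odd order. The terms of $T$ that consist of a single moment, of order $n$, add up to

$$c_nE\big[(X^TMX)^{(n-3)/2}X^{\otimes3}\big],\qquad c_n\ne0,\tag{4.1}$$

and the part of $\Gamma^{-1}$ that contains no moments is $M$.

Consider first the terms of $\kappa$ of total degree $2r$. They form a polynomial in $M$, and at $M=aa^T$ they give $\det E[(a^TX)^{r-2}XX^T]=0$. So the binary form $E(a^TX)^r$ has an identically vanishing Hessian determinant. Such a form is a multiple of a power of a linear form [Olver (1999), Chapter 2]. After a change of coordinates, $\mu_{r0}$ is the only nonzero moment of order $r$.

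Next, all moments $\mu_{jl}$ of odd order with $j<r$ vanish. Otherwise, choose a nonzero one of least order $n$, so that $n\ge r+2$ and $l\ge3$. A nonzero term of $\kappa$ of bidegree $(r+j,l)$ contains two moments of odd order. One of them has first degree less than $r$, and hence order at least $n$. The term can therefore contain only $\mu_{jl}$ and $\mu_{r0}$. By (3.6) and (4.1), these terms add up to $c_rc_n\alpha^{i-1}\mu_{r0}\mu_{jl}$ times the coefficient of $x_1^jx_2^l$ in

$$(x^TMx)^{(n-3)/2}(\alpha x_1+\beta x_2)x_2^2.$$

This coefficient is a nonzero polynomial, a contradiction.

Finally, consider the terms of $\kappa$ of first degree $2r$. They arise from the terms of first degree $r$ in $T$ and of first degree $0$ in $\Gamma^{-1}$. Define power series in $\gamma$ by

$$U=E\varphi(\gamma X_2^2),\quad V=U+2\gamma U',\quad K=\frac1{i!}E\big[X_1^r\varphi^{(i)}(\gamma X_2^2)\big],\quad q=\frac KU.$$

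All nonzero terms of $\tau$ have first degree at least $r$. The relevant parts of the two components of $G_P$ and of $\Gamma^{-1}$ are therefore

$$\begin{aligned}
G^1&=\alpha^iK+2i\alpha^{i-1}\beta^2K'-Ut_1+O(\beta^4),\\
G^2&=2\alpha^i\beta K'-2\beta U't_1-Vt_2+O(\beta^3),
\end{aligned}
\qquad
\Gamma^{-1}=\frac1{UV}\begin{pmatrix}\alpha V-2\beta^2U'&\beta U\\ \beta U&\gamma U\end{pmatrix}.$$

We differentiate at fixed $t$ and then substitute the solution of $G^1=G^2=0$. This gives $T^{222}=\partial_\gamma G^2$ and

$$\begin{aligned}
T^{111}&=i\alpha^{i-1}K+O(\beta^2),\\
T^{112}&=2i\alpha^{i-1}\beta K'+O(\beta^3),\\
T^{122}&=U\{\alpha^iq'+2i\alpha^{i-1}\beta^2(K'/U)'\}+O(\beta^4).
\end{aligned}$$

At $\beta=0$, the equation $\kappa=0$ becomes $\alpha^{2i}Uq'(iq-\gamma Uq'/V)=0$. Since $q(0)\ne0$, it follows that $q'=0$. Then $t_2$ and $T^{222}$ are $O(\beta^3)$, and the coefficient of $\beta^2$ in $\kappa$ is

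$$2i^2q^2\alpha^{2i-1}(UU''-3U'^2)/U.$$

So $UU''=3U'^2$. Because $\varphi(s)=(1+s)^{-1/2}$, at $\gamma=0$ this says that $EX_2^4=(EX_2^2)^2$. Hence $X_2^2$ equals a constant $\sigma^2$ with probability 1, and $\sigma>0$ since $P$ is not on a line. But then $q$ is a nonzero multiple of $(1+\gamma\sigma^2)^{-i}$, which contradicts $q'=0$. □

The next proof follows the level curves of a map with vanishing Jacobian, an idea familiar from the study of developable surfaces [Hartman and Nirenberg (1959)].

**LEMMA 4.2.** *Let $p=2$, and let $P$ satisfy* (D) *and $E\|X\|^2<\infty$. If $\kappa\equiv0$, then $P$ has a point of symmetry.*

PROOF. For $a\in\mathbb R^2$, put $b(a)=m(a^T)$ and $Z=a^TX-b(a)$, and define

$$U(a)=Eu(Z),\qquad t(a)=\frac{E[u(Z)X]}{U(a)},\qquad \omega(a)=E\int_0^Zu(y)\,dy.$$

Since $E\psi(Z)=0$, we have $b(a)=a^Tt(a)$. These functions are continuous, and $\omega(0)=0$. For $a\ne0$, the functions $U$ and $t$ are $C^1$ and $b$ is $C^2$, by dominated convergence and, for $\psi_{\mathrm H}$, by (2.4). If $Dt$ denotes the Jacobian matrix of $t$, then

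$$\nabla\omega=U(t-\nabla b)=-U\,(Dt)^Ta.\tag{4.2}$$

In particular, $\omega$ is $C^2$ for $a\neq0$.

We first show that $Dt$ is singular. Put $Y=X-t(a)$, $J=E[u'(Z)YY^T]$ and $V=E\psi'(Z)$. Differentiating $E[u(Z)Y]=0$ gives

$$\big(UI+E[u'(Z)Y]\,a^T\big)Dt=J,$$

where the first factor has determinant $UV>0$. Choose coordinates with $a=e_1$, take $B=\operatorname{diag}(1,\eta)$, and let $\eta\downarrow0$. The weighted mean $\tau(B^TB)$ tends to $t(a)$. In the coordinates $Bx$, dominated convergence gives $\Gamma\to\operatorname{diag}(V,U)$ and

$$2T^{111}\to J_{11},\quad 2T^{112}/\eta\to J_{12},\quad 2T^{122}/\eta^2\to J_{22},\quad T^{222}/\eta^2\to0.$$

Here we used that $\varphi'(\|z\|^2)z$ is bounded. Thus $0=\kappa/\eta^2\to\det J/(4V)$, and $Dt$ is singular.

Suppose that the open set $\mathcal O=\{a\ne0:\nabla\omega(a)\ne0\}$ is not empty. On $\mathcal O$ the matrix $Dt$ has rank one, and (4.2) shows that

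$$Dt=-v\,\nabla\omega^T,\qquad U(a)\,a^Tv(a)=1\tag{4.3}$$

for a continuous vector function $v$. Locally $t$ is therefore a $C^1$ function of $\omega$, with derivative $-v$. So both $t$ and $v$ are locally constant on the level sets of $\omega$ in $\mathcal O$. By a *regular curve* we mean a component of $\{\omega=c\}$, where $c\ne0$ is a regular value. By Sard's theorem, the critical values of a $C^2$ function in the plane form a null set. The regular curves therefore cover a dense subset of $\mathcal O$.

Let $t_0$ and $v_0$ be the values of $t$ and $v$ on a regular curve. Write $a=r\theta$ with $\|\theta\|=1$. By (4.3), the curve is contained in the set where

$$\theta^Tv_0\cdot r\,Eu\big(r\theta^T(X-t_0)\big)=1.\tag{4.4}$$

The factor $r\,Eu(r\theta^T(X-t_0))$ increases strictly with $r$, from $0$ to $E|\theta^T(X-t_0)|^{-1}$. This limit is infinite by (D), because the weighted mean $t_0$ lies in $\Omega$. So (4.4) defines a continuous arc $r=r(\theta)$ over the half-circle $\theta^Tv_0>0$. Since $u\le1$, we have $r(\theta)\to\infty$ at both ends. The regular curve is a closed subset of this arc and a one-dimensional manifold without boundary, so it is the whole arc.

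If the vectors $v_0$ of two regular curves were not parallel, their half-circles would overlap partially. The difference of their functions $r(\theta)$ would change sign on the overlap, and the curves would meet, which is impossible. Hence $v$ is parallel to one fixed vector throughout $\mathcal O$. Take a disc $\mathcal N\subset\mathcal O$. After a rotation, $v=v_1e_1$ with $v_1>0$ on $\mathcal N$. The second coordinate of $t$ is then constant on $\mathcal N$, and after a translation of $X$ it is zero there.

Follow a regular curve that meets $\mathcal N$ towards the end where $\theta\to e_2$ and $\theta_1\downarrow0$. Then $Z/r\to X_2$, so $0=E\psi(Z)\to E\operatorname{sign}X_2$. Thus $X_2$ has median zero, and

$$\delta=-\operatorname{med}(Z)=a_1t_{01}-\operatorname{med}(a^TX)=o(r).$$

It follows that $|\delta|u(Z)\le|\delta|/|Z|\to0$ with probability 1.

We claim that $\delta u(Z)$ is bounded in $L^2$. Say $\delta>0$, the other case being the same, and let $A=\{Z\le-\delta\}$. As $A$ has probability $1/2$ and $E\psi(Z)=0$,

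$$E[1-\psi(Z);A^c]=E[1+\psi(Z);A].$$

For $\psi_{\mathrm H}$ the left side is positive, which forces $\delta<1$. For $\psi_{\mathrm S}$ we have $u^2=1-\psi^2\le2(1-\psi)$ everywhere, and $1+\psi\le u^2\le\delta^{-2}$ on $A$. Therefore $Eu(Z)^2\le3E[u(Z)^2;A]\le3/(2\delta^2)$. This proves the claim.

By uniform integrability, $\delta U\to0$. Since $a_1U=1/v_1$ is constant on the curve, $\delta/a_1\to0$. In other words,

$$t_{01}=\lim_{\theta\to e_2,\ \theta_1\downarrow0}\frac{\operatorname{med}(\theta^TX)}{\theta_1}.$$

The right side does not depend on the curve. So $t$ is constant on $\mathcal N$, and (4.2) gives $\nabla\omega=0$ there, a contradiction.

We conclude that $\mathcal O$ is empty. By (4.2), $\nabla b=t$, so that $a^T\nabla b=b$ and $b$ is positively homogeneous. Hence $b(a)=a^Tt(ra)$ for all $r>0$, and $r\downarrow0$ gives $b(a)=a^TEX$. Statement (iii) of Theorem 2.1 now holds with $\mu=EX$. □

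**LEMMA 4.3.** *Let $p=2$ and let $P$ satisfy* (D). *If $\kappa\equiv0$, then $\operatorname{med}(a^TX)$ is linear in $a$.*

PROOF. Write $\|y\|_M=(y^TMy)^{1/2}$. Let $\sigma(M)$ be the spatial median, that is, the unique minimizer of $E\{\|X-t\|_M-\|X\|_M\}$. It is continuous in $M$, and it is the zero of

$$F(t,M)=E\big[(X-t)/\|X-t\|_M\big].$$

By convexity, $\tau(r^2M)\to\sigma(M)$ as $r\to\infty$. In the coordinates $rM^{1/2}x$, the tensor $-2T$ at $r^2M$ therefore tends to $Ew^{\otimes3}$, where $w=M^{1/2}(X-\sigma)/\|X-\sigma\|_M$.

Since $\|w\|=1$ and $Ew=0$, we have $Ew_1w_2^2=-Ew_1^3$ and $Ew_1^2w_2=-Ew_2^3$. Consequently,

$$4N\to-\{(Ew_1^3)^2+(Ew_2^3)^2\}\,I.$$

A negative definite $N$ would make $\kappa$ negative. Hence $Ew^{\otimes3}=0$, which means that $\partial F/\partial M=0$ at $(\sigma(M),M)$. Thus $F(\sigma(M),M')=o(\|M'-M\|)$ as $M'\to M$.

The criterion that defines $\sigma(M')$ is strongly convex near $\sigma(M)$, uniformly for $M'$ near $M$. Indeed, a small disc in $\Omega$ away from $\sigma(M)$ contributes a positive definite Hessian, and the rest of $P$ contributes a convex function. It follows that $\sigma(M')-\sigma(M)=o(\|M'-M\|)$. So $\sigma$ has derivative zero everywhere and is constant. Put $M=aa^T+\eta I$ in $a^TF(\sigma,M)=0$ and let $\eta\downarrow0$. This gives $E\operatorname{sign}(a^T(X-\sigma))=0$, that is, $\operatorname{med}(a^TX)=a^T\sigma$. □

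**THEOREM 4.1 (Characterization).** *Let $p\ge2$ and suppose that $P$ has no point of symmetry. Let $\psi=\psi_{\mathrm S}$, or let $\psi=\psi_{\mathrm H}$ and let $P$ satisfy* (A). *Assume at least one of the following.*

(i) *$\psi=\psi_{\mathrm S}$ and $P$ satisfies* (E).

(ii) *$P$ satisfies* (D) *and $E\|X\|^2<\infty$.*

(iii) *$P$ satisfies* (D) *and $\operatorname{med}(a^TX)$ is not linear in $a$.*

*Then every finite signed measure compatible with $P$ is a multiple of $P$. In particular, if $Q$ is any distribution with $t(Q,C)=t(P,C)$ for all $C$, then $Q=P$. If $\psi=\psi_{\mathrm S}$ and $Q\neq P$, then $t(Q,C)\ne t(P,C)$ for almost every $C$.*

PROOF. We show that for all $a$ in a dense subset of $\mathbb R^p$ there is an $a'$, linearly independent of $a$, such that $\kappa\not\equiv0$ for the distribution of $(a^TX,a'^TX)$.

In cases (i) and (ii) the mean exists. If all projections of $X$ were symmetric, $P$ would be symmetric about $EX$. So some $a'^TX$ has no point of symmetry, and then neither has $(a^TX,a'^TX)$. In case (ii), Lemma 4.2 applies to every $a$ that is not parallel to $a'$. In case (i), the covariance matrix of $X$ has rank at least 2. The determinant of the covariance matrix of $(a^TX,a'^TX)$ is then a nonzero polynomial in $a$, and Lemma 4.1 applies outside its zero set.

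In case (iii), write $\ell(a)=\operatorname{med}(a^TX)$. Let $L$ be the set of all $a$ such that $\ell(ca+a')=c\,\ell(a)+\ell(a')$ for all $c\in\mathbb R$ and $a'\in\mathbb R^p$. This is a linear subspace, and it is proper because $\ell$ is not linear. For $a\notin L$ there is a plane containing $a$ on which $\ell$ is not linear, and Lemma 4.3 applies.

Now let $\nu$ be compatible with $P$. By Lemmas 2.1(ii) and 3.2, the Fourier transform of $\nu-\nu(\mathbb R^p)P$ vanishes on a dense set, and hence everywhere. Finally, for $\psi_{\mathrm S}$ the function $t(Q,C)-t(P,C)$ is analytic in $C$. Unless it is identically zero, its zeros form a null set. □

Case (i) includes every empirical distribution that is neither symmetric nor concentrated on a line. Case (iii) requires no moments. The theorem does not cover all asymmetric distributions. In particular, we leave open the angularly symmetric distributions with infinite variance, and Huber's function without condition (A).

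REMARK 4.1. For $\psi_{\mathrm H}$ the theorem is false when $p=1$. In the notation of Lemma 3.1, let $\lambda:(0,\infty)\to(0,1)$ be any continuous increasing function with limit 1. Put $S_Q(y_\pm(s))=\lambda(s)S_P(y_\pm(s))$, and $S_Q=0$ at the median of $P$. Then $(1+S_Q)/2$ is a continuous, strictly increasing distribution function. Equation (3.3) holds for $Q$, and by integration so does the estimating equation. Thus $Q\ne P$ has the same location as $P$ at every scale.

REMARK 4.2. The theorem is also false for $\rho(y)=|y|$, which gives the spatial median. Let $p=3$ and $P=\frac12P_0+\frac12N(0,I)$, where $P_0$ has a density supported in the unit ball. If the coordinates have median zero under $P_0$ but their sum does not, then $P$ is not even angularly symmetric. For $\|t\|>1$ we have $t^TF(t,M)<0$. This is clear for the part $P_0$, and for the normal part it follows by pairing the points $t+y$ and $t-y$. So all spatial medians $\sigma(M)$ lie in the unit ball.

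Choose a bounded nonzero function $h$ supported in $[2,3]$ with $\int h(r)r\,dr=\int h(r)r^2dr=0$, and let $\nu$ have density $h(\|x\|)$. Each orthogonal projection of $\nu$ on a line is symmetric, has mass zero, and vanishes on $(-2,2)$. Hence $\int\operatorname{sign}(a^T(x-t))\,d\nu=0$ for all $a$ and all $\|t\|<2$. The vector $z/\|z\|$ is a constant multiple of the average of $\operatorname{sign}(\theta^Tz)\theta$ over the sphere, so $\nu$ contributes nothing to $F(t,M)$ for such $t$. For small $\varepsilon$, the distribution $P+\varepsilon\nu$ therefore has the same spatial median as $P$ for every $M$. This is the usual nonuniqueness in the interior problem of tomography [Natterer (1986)].

## 5. Robustness and asymptotics

For fixed $C=M^{-1}$, implicit differentiation gives the influence function of $t(\cdot,C)$ at $P$ as

$$\mathrm{IF}_C(x)=(\Gamma M)^{-1}\varphi(y^TMy)\,y,\qquad y=x-t(P,C),$$

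with $\Gamma$ defined as in Section 3. Let $\mathcal H$ be the closed linear span in $L^2(P)$ of the components of $\mathrm{IF}_C$, as $C$ runs through $\mathrm{PDS}(p)$.

**THEOREM 5.1.** (i) *If $\mu$ is a point of symmetry of $P$, then $\mathcal H$ consists of all functions in $L^2(P)$ that are odd about $\mu$.*

(ii) *Under the conditions of Theorem 4.1, $\mathcal H$ consists of all functions in $L^2(P)$ with mean zero.*

PROOF. A function $h\in L^2(P)$ is orthogonal to $\mathcal H$ exactly when $h\,dP$ is compatible with $P$. In case (i) this means that $h$ is even about $\mu$, by Theorem 2.1. In case (ii) it means that $h$ is constant, by Theorem 4.1. □

In case (ii), any square integrable influence function, for instance that of a scale or correlation functional, is thus a limit of linear combinations of influence functions of location.

We end with the symmetry assumption in Theorem 3.2 of Lopuhaä (1992), which allows an arbitrary consistent covariance estimator. At distributions with a density, that assumption cannot be weakened. Let $P_n$ be the empirical distribution, and let $t(P_n,C)$ be any minimizer of (1.1).

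**THEOREM 5.2.** *Let $P$ have a density and no point of symmetry. Let $\psi=\psi_{\mathrm S}$, or let $\psi=\psi_{\mathrm H}$ and let $P$ satisfy* (A). *Suppose that some affine equivariant covariance estimator $\hat C_n$ converges to $C_0\in\mathrm{PDS}(p)$ with probability 1. Then there is another such estimator $C_n$, with the same limit, for which*

$$\sqrt n\,\|t(P_n,C_n)-t(P,C_0)\|\to\infty\quad\text{in probability}.$$

PROOF. By Theorem 2.1 and Lemma 2.1, the function (1.2) is analytic and not constant. So it takes the value $t(P,C_0)$ only on a null set. The affine equivariant matrix

$$W=\sum_{i=1}^p(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^T$$

has a density on $\mathrm{PDS}(p)$. On compact sets of $(t,M)$, the integrand in (2.1) is bounded and Lipschitz, uniformly in $x$. Hence $G_{P_n}\to G_P$ locally uniformly with probability 1. By convexity, for each $j\ge1$ and with probability 1,

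$$t(P_n,\hat C_n+W/j)\to t(P,C_0+W/j)\ne t(P,C_0).$$

Choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the inequality $\sqrt n\,\|t(P_n,\hat C_n+W/j)-t(P,C_0)\|>j$ has probability at least $1-1/j$. Then take $C_n=\hat C_n+W/j$ for $n_j\le n<n_{j+1}$. □
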